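\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ins}{\mathrm{ins}}

\title{Mean depths and score fluctuations in isolation trees\\ with an arbitrary height limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze one-dimensional isolation trees that stop at height \(h\) and add the usual leaf-size adjustment. The \(m\) training points are independent with a positive Lipschitz density on a compact interval. Jain, Seth and Tomar treated \(h=\infty\) and left open whether their mean constants and variance rates survive a height limit. We determine the mean for every \(h\to\infty\). Their half-cut correction at an interior query is multiplied by a Poisson probability, and it disappears below \(h=2\log m\). For complete trees we reduce their error term from \(o(1)\) to \(O(\log m/m)\). We also find the order of the interior variance over reference pools of any size \(N\ge m\). It changes regime at \(h=\frac32\log m\) and at \(h=2\log m\). Up to the first threshold we obtain its exact constant and a central limit theorem. At the standard limit \(\lceil\log_2m\rceil\), the interior constant is \(2\gamma\) and the variance has order \(m^{\log_2(16/9)}/(N\sqrt{\log m})\). Standard scores at interior queries therefore concentrate even without subsampling.
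\end{abstract}

\section{Introduction}

An isolation forest stops each tree at height \(\lceil\log_2m\rceil\), where \(m\) is the subsample size, and estimates the missing depth from the number of points in the leaf \citep{liu2008}. The exact depth formulas of \citet{zheng2026} concern trees grown to singletons. \citet{pelletier2024} also gives an analytic form for the score and shows that its large-sample limit detects the support. The closest work to ours is \citet{jain2026}. For complete trees they find the additive constants of the mean depth, and they prove that reusing a pool of \(N\) observations leaves a variance of order \(m/N\). They ask whether these results hold for the stopped and adjusted path length. We treat all height limits together. For the standard limit the answer is negative at interior queries and positive at the endpoints.

Several of our tools come from earlier work. We generate the cuts by the one-dimensional Mondrian process \citep{roy2009}, which refines the exponential clocks of \citet{jain2026}. The depth then counts occupied boxes in a two-sided version of the Bernoulli sieve \citep{gnedin2004}. Our estimate for record counts follows the analysis of Stirling numbers by \citet{hwang1995}. The idea of studying the variance by forcing one observation is taken from \citet{jain2026}. Under a height limit this leads to a kernel of the kind met in purely random forests \citep{arlot2014}.

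\begin{itemize}
\item Theorem~\ref{thm:mean} gives the mean depths for every diverging height limit, with an explicit second-order term in the interior and a rate for complete trees.
\item Theorem~\ref{thm:variance} gives the order of the pool variance uniformly in \(m\), \(h\) and \(N\). Up to \(h=\frac32\log m\) it gives the constant and joint asymptotic normality.
\item Corollary~\ref{cor:standard} specializes both results to the standard forest.
\end{itemize}

\section{Score conventions and a coupling of the cuts}
\label{sec:model}

An isolation tree on a finite set \(S\subset\mathbb R\) splits a node at a uniform point of its sample range. Splitting stops at singletons and at depth \(h\in\{0,1,\ldots,\infty\}\). A query that reaches a leaf with \(n\) training points after \(k\) cuts has score
\[
 Y_h(x;S)=k+c(n),\qquad c(n)=2H_{n-1}-\frac{2(n-1)}n=2H_n-2,
\]
where \(H_n\) is the harmonic number. Since \(c(n)\le n-1\), we have \(0\le Y_h\le|S|-1\). Put \(Y_h(x;\emptyset)=0\), and let \(D_h(x;S)\) be the average of \(Y_h(x;S)\) over the cuts.

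For complete trees we use Theorems 3.5 and A.2 of \citet{zheng2026}. If \(0=d_0<d_1<d_2<\cdots\) are the distances from a training point to the training points on one side of it, that side contributes
\begin{equation}
 \sum_{j\ge1}\frac{d_j-d_{j-1}}{d_j}
 \label{eq:leaf}
\end{equation}
to its value of \(D_\infty\). The function \(D_\infty(\cdot;S)\) is linear between consecutive training points and constant beyond the extremes.

Let \(S_m=\{X_1,\ldots,X_m\}\) be iid with a Lipschitz density \(f\ge f_{\min}>0\) on \([a,b]\), and let \(F(I)\) be the probability of an interval \(I\). The held-out and inserted means are
\[
 \mu_{m,h}(x)=\E D_h(x;S_m),\qquad \mu^{\ins}_{m,h}(x)=\E D_h(x;S_m\cup\{x\}).
\]
Write \(\ell_-=x-a\) and \(\ell_+=b-x\). Positive constants \(C,\beta\) may change from line to line. They may depend on \(f\) and the fixed queries, but not on \(m,h,N\).

Let \(\Pi\) be a unit-rate Poisson process on \([a,b]\times(0,\infty)\), independent of the sample, and read its second coordinate as time. An atom splits the current node whose sample range contains its position, if there is one. This constructs the trees on all sets \(S\) at once. We write \(\E_\Pi\) and \(\Pp_\Pi\) for averages over \(\Pi\) with the sample fixed, and \(T_I\) for the time of the first atom in \(I\).

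The \emph{cell} \(\cC(t)=[x-A_t^-,x+A_t^+]\) extends from \(x\) to the nearest atoms present at time \(t\), or to the support endpoints. Its arms \(A_t^\pm\) are independent rate-\(t\) exponentials truncated at \(\ell_\pm\), and \(L_t\) is its length. Its successive values are \(\cC_0\supset\cC_1\supset\cdots\), and the sets \(\cC_{k-1}\setminus\cC_k\) are the \emph{boxes}. Let \(\nu(t)\) count the boxes removed by time \(t\), and let \(\nu^*(t)\) count those that contain a point of \(S\). By induction over the atoms, the node of \(x\) at time \(t\) in the complete tree on \(S\cup\{x\}\) consists of the training points in \(\cC(t)\) and has depth \(\nu^*(t)\). The same holds in the tree on \(S\) as long as \(\cC(t)\) meets \(S\). A cell is left at a rate equal to its length. Hence, for a stopping index \(\sigma\) of \((\cC_k)\) and \(T\le\infty\),
\begin{equation}
 \E_\Pi[\phi(\cC_\sigma);\,\nu(T)>\sigma]=\int_0^T\E_\Pi[L_t\,\phi(\cC(t));\,\nu(t)=\sigma]\,dt .
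 \label{eq:occupation}
\end{equation}

Each cut multiplies one arm by an independent uniform variable. The distances of the cuts on one side therefore form a Poisson process with intensity \(du/u\). If \(T\) is an independent exponential time of mean \(t\), then
\begin{equation}
 \text{the cuts made on one side before \(T\) form a Poisson process with intensity }\frac{du}{u+1/t}.
 \label{eq:phantom}
\end{equation}
Indeed, \(T\) can be taken to be the first atom time in an extra interval of length \(1/t\) placed between \(x\) and that side.

Outside an event of probability \(O(m^{-3})\), the sample together with any one given point is \(m^{-5}\)-separated. The depth of a training point, in a tree on any subset of these points, is then at most \(2\) plus a Poisson variable of mean \(O(\log m)\). A query follows one of its two training neighbors. Thus every such score \(Y\) satisfies, for any event \(\cE\),
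\begin{equation}
 \E[Y^j;\cE]\le C(\log m)^j\,\Pp(\cE)+C/m,\qquad j=1,2.
 \label{eq:crude}
\end{equation}

An atom shrinks the cell exactly when it is earlier than every closer atom on its side. A side with \(n\) atoms therefore has \(K_n\) cuts, where the record count \(K_n\) is a sum of independent Bernoulli variables with means \(1,\frac12,\ldots,\frac1n\). In particular \(\E2^{\nu(t)}=(1+t\ell_-)(1+t\ell_+)\), so \eqref{eq:crude} also holds for \(Y=\nu(t)\) with \(t\le m\).

Let \(P_\lambda\) be Poisson with mean \(\lambda\). Put \(p_k(\lambda)=\Pp(P_\lambda=k)\), \(G_k(\lambda)=\Pp(P_\lambda\le k)\) and
\[
 r_k(\lambda)=\frac{p_k(\lambda)}{G_k(\lambda)}=-\frac{d}{d\lambda}\log G_k(\lambda)=1-\frac{G_{k-1}(\lambda)}{G_k(\lambda)},
 \qquad g(t)=G_h\bigl(2\log^+\min(t,m)\bigr),
\]
with \(G_\infty=1\) and \(r_\infty=0\).

\begin{lemma}
\label{lem:records}
Let \(z=\min(1,k/\lambda)\). The function \(r_k\) is nondecreasing, and \(|r_k(\lambda)-(1-z)|\le2\lambda^{-1/2}\).

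Let \(M_\pm\) be independent Poisson variables with means \(tl_\pm\), where \(l_\pm\) range over a compact subset of \((0,\infty)\). Let \(\nu\) be the sum of independent record counts of orders \(M_-+\iota\) and \(M_++\iota\), with \(\iota\in\{0,1\}\), and put \(\lambda=\log(t^2l_-l_+)\). As \(t\to\infty\),
\[
 \Pp(\nu=k)=p_k(\lambda)\bigl[\Gamma(k/\lambda)^{-2}+o(1)\bigr],\qquad
 \Pp(\nu\le k)=G_k(\lambda)\bigl[\Gamma(z)^{-2}+o(1)\bigr].
\]
The first estimate is uniform in \(k\le2\lambda\), and the second in all \(k\).
\end{lemma}

\begin{proof}
The sum \(1/r_k=\sum_{i\le k}k!\lambda^{-i}/(k-i)!\) is nonincreasing in \(\lambda\). Let \(P\) be \(P_\lambda\) conditioned to be at most \(k\), so that \(\E P=\lambda(1-r_k)\). For \(k\ge\lambda\) the conditioning event has probability at least \(\frac12\), which gives \(\E|P-z\lambda|\le2\sqrt\lambda\). For \(k<\lambda\) the same bound follows from the case \(\lambda=k\), because \(P\) increases stochastically with \(\lambda\).

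Uniformly for complex \(|u|\le2\), we have \(\E u^{K_n}=\Gamma(n+u)/(\Gamma(u)n!)=n^{u-1}[1/\Gamma(u)+O(1/n)]\). The ratios \(M_\pm/(tl_\pm)\) are within \(t^{-1/4}\) of one except with probability \(O(e^{-\beta\sqrt t})\). Hence \(\E u^\nu=e^{\lambda(u-1)}[\Gamma(u)^{-2}+o(1)]\) uniformly on this disc. Taking \(u=0\) settles \(k=0\). For \(k\ge1\) apply Cauchy's formula on \(u=(k/\lambda)e^{i\theta}\), \(|\theta|\le\pi\). There Stirling's formula gives \(|e^{\lambda(u-1)}u^{-k}|\le C\sqrt k\,p_k(\lambda)e^{-k(1-\cos\theta)}\), and the bracket equals \(\Gamma(k/\lambda)^{-2}+o(1)+O(k|\theta|/\lambda)\). This proves the first estimate. Summing it and using \(\E|P/\lambda-z|\to0\) proves the second for \(k\le2\lambda\). For larger \(k\) both sides tend to one.
\end{proof}

Since \(r_k\le1\), we have \(G_k(\lambda-s)\le e^sG_k(\lambda)\) for \(0\le s\le\lambda\). The lemma also gives, for \(0<t\le m\),
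\begin{equation}
 \Pp(\nu(t)\le h)\le Cg(t),\qquad g(m)\le g(t)\le(m/t)^{2r_h(2\log m)}g(m).
 \label{eq:g}
\end{equation}

\section{Population means under a height limit}
\label{sec:mean}

For \(\frac12<z\le1\) define
\[
 B(z)=\frac1{\Gamma(z)^2}\Biggl[1-\frac1{2z}+\frac{2(1-z)}{2z-1}
 -\frac{1-z}{1+z}\Biggl(\sum_{j\ge0}\frac{4z}{(j+2z)^2}-2-\frac1{2z}\Biggr)\Biggr].
\]
This function is continuous with \(B(1)=\frac12\). The proof of Lemma~\ref{lem:uniform} shows that it is positive.

\begin{theorem}
\label{thm:mean}
Let \(m\to\infty\) and \(h=h_m\to\infty\), where \(h=\infty\) is allowed. Let \(\gamma\) be Euler's constant. For fixed \(x\in(a,b)\) put \(\lambda_m=\log\bigl(m^2f(x)^2(x-a)(b-x)\bigr)\). Then
\begin{equation}
 \mu_{m,h}(x)=\lambda_m+2\gamma-\tfrac12G_h(\lambda_m)+o(1),\qquad
 \mu^{\ins}_{m,h}(x)=\lambda_m+2\gamma+o(1).
 \label{eq:first}
\end{equation}
If \(\liminf h/\log m>1\), then with \(z=\min(1,h/\lambda_m)\),
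\begin{equation}
 \mu_{m,h}(x)=\lambda_m+2\gamma-\bigl(B(z)+o(1)\bigr)G_h(\lambda_m),\qquad
 \mu^{\ins}_{m,h}(x)=\lambda_m+2\gamma+o\bigl(G_h(\lambda_m)\bigr).
 \label{eq:second}
\end{equation}
For a query at a support endpoint \(e\) or beyond it, put \(\Lambda=\log\bigl(mf(e)(b-a)\bigr)+\gamma\). Then
\begin{equation}
 \mu_{m,h}(x)=\Lambda+\E[P_\Lambda-h-2;\,P_\Lambda\ge h]+o(1).
 \label{eq:endpoint}
\end{equation}
For \(h=\infty\), the errors in \eqref{eq:first} and \eqref{eq:endpoint} are \(O(\log m/m)\).
\end{theorem}

The proof follows the cell until it holds a slowly growing number of observations. By then the density on the cell is almost constant, and the query is almost uniformly placed in it. We solve that uniform model first.

\subsection{A uniformly placed query}

Take \(n+1\) iid uniform points on an interval and use one of them as the query. Put \(u_n(z)=\Gamma(n+2z)/(\Gamma(2z)(n+1)!)\).

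\begin{lemma}
\label{lem:uniform}
For every height limit \(r\), the mean inserted score is \(c(n+1)\). The mean held-out score is \(c(n+1)-\chi_n(r)\), where \(\chi_n(r)=\chi_n'(r)+\sum_{i\le r}\chi_n''(i)\) for two finitely supported sequences with the following properties. Uniformly for \(z\) in compact subsets of \((\frac12,1]\),
\[
 \sum_rz^r\bigl(|\chi_n'(r)|+|\chi_n''(r)|\bigr)\le Cu_n(z),\qquad
 \frac1{u_n(z)}\sum_rz^r\bigl[(1-z)\chi_n'(r)+\chi_n''(r)\bigr]\to\Gamma(z)^2B(z)
\]
as \(n\to\infty\). At \(z=2\) the first sum is at most \(C(n+1)^4\).
\end{lemma}

\begin{proof}
For \(n=0\) both sequences vanish. Let \(n\ge1\). The first atom times in the \(n\) gaps are exchangeable, so the complete tree on all the points is a random binary search tree. A node with \(j\) points sends a uniform number in \(\{1,\ldots,j-1\}\) to the left, independently at different nodes. The query is an independent uniform leaf. The recursion \(jc(j)=j+\frac2{j-1}\sum_{i<j}ic(i)\) shows that \(c(j)\) is the mean remaining depth in a node with \(j\) points. This proves the first claim.

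Let the parent of the query have depth \(J\), and let its sibling subtree have \(k_0\) points. Delete the query and keep the atoms. The query makes the same first \(J\) cuts. The cut that isolated it is now outside the sample range of its node, so the query continues to the nearest extreme point of the sibling subtree. The node sizes \(k_0,k_1,\ldots\) on this last part of the path form a Markov chain. It is absorbed at \(1\), and otherwise \(k_{i+1}\) is uniform on \(\{1,\ldots,k_i-1\}\). From state \(k\) its length has the law of \(K_{k-1}\), with mean \(H_{k-1}\). Put \(\delta(k)=c(k)-H_{k-1}\ge0\), and let \(j_r\) be the size of the inserted query's node at depth \(r\). Comparing the two scores on \(r\le J\) and on \(r>J\) gives the stated form of \(\chi_n\), with
\[
 \chi_n'(r)=\E[2/j_r;\,r\le J]-\E[\delta(k_{r-J});\,r>J],\qquad
 \chi_n''(r)=\E[1-H_{k_0-1};\,J+1=r].
\]

Let \((n+1)w_j\) be the expected sum of \(z^{\rm depth}\) over the nodes with \(j\) points. Then \(w_{n+1}=1/(n+1)\) and \(w_j=2z\sum_{i>j}w_i/(i-1)\) for \(j\le n\). Taking differences gives \(w_j=(1+2z/j)w_{j+1}\) for \(j<n\). Hence
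\[
 w_j=u_n(z)v_j\quad(j\le n),\qquad v_j=\frac{\Gamma(j)\Gamma(1+2z)}{\Gamma(j+2z)}=2z\int_0^1s^{j-1}(1-s)^{2z-1}\,ds .
\]
We have \(\sum_rz^r\Pp(j_r=j)=jw_j\) for \(j\ge2\), and \(\E[z^{J+1};k_0=k]=2zw_{k+1}/k\). For \(z\le1\), the terms involving the root weight \(w_{n+1}\) contribute \(O(1/n)\) to each generating function. This is negligible, because \(u_n(z)\asymp n^{2z-2}\). After division by \(u_n(z)\), the other terms are partial sums of three absolutely and locally uniformly convergent series. Put \(\omega_k=2zv_{k+1}/k=v_k-v_{k+1}\). The series for the first part of \(\chi_n'\) and for \(\chi_n''\) are
\[
 2\sum_{j\ge2}v_j=\frac2{2z-1},\qquad
 \sum_{k\ge1}\omega_k(1-H_{k-1})=1-\sum_{j\ge1}\frac{v_{j+1}}j=1-\frac1{2z}.
\]
The identity \(\omega_j-\omega_{j+1}=(1+2z)\omega_{j+1}/j\) gives \(\sum_{k>j}\omega_k/(k-1)=\omega_j/(1+2z)\). One step of the chain thus multiplies the weights \(\omega_j\), \(j\ge2\), by \(1/(1+2z)\). Since \(\delta(1)=0\), the series for the second part of \(\chi_n'\) is
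\[
 \sum_{i\ge1}\frac{z^{i-1}}{(1+2z)^i}\sum_j\omega_j\delta(j)
 =\frac1{1+z}\sum_{j\ge2}v_j\Bigl(\frac2j-\frac1{j-1}\Bigr).
\]
The integral form of \(v_j\) gives \(\sum_{j\ge1}v_j/j=2z\sum_{j\ge0}(j+2z)^{-2}\), and the limit follows. The third series is smaller than the first, so \(B(z)>0\). For the bound at \(z=2\), use \(\E2^{J+1}=u_n(2)=O(n^2)\), \(\E2^{K_{k-1}}=k\) and \(\delta(k)\le k\).
\end{proof}

\subsection{The cell at an intermediate time}

Fix an interior query and put
\[
 R=\exp\bigl((\log m)^{1/5}\bigr),\quad t_0=\frac mR,\quad \kappa=\min(h,\nu(t_0)),\quad
 \varepsilon=\Bigl(\frac57\Bigr)^h+m^{-1/3}+\frac{\log m}m\int_0^{t_0}g(t)\,dt .
\]
Let \(\nu^\circ(t)\) have the law in Lemma~\ref{lem:records} with \(l_\pm=\ell_\pm\) and \(\iota=1\).

\begin{lemma}
\label{lem:cell}
For each \(t\) there is a coupling in which \(\nu^\circ(t)\) is independent of \(A_t^\pm\), \(\nu(t)\le\nu^\circ(t)\), and \(\Pp(\nu(t)\ne\nu^\circ(t)\mid A_t^\pm)\le CL_t\). The length \(L=|\cC_\kappa|\) satisfies
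\[
 \E(\kappa+2\log L)=2+\log(\ell_-\ell_+)+O(\varepsilon),\qquad \E\bigl[L+(mL)^{-1}\bigr]=O(\varepsilon).
\]
\end{lemma}

\begin{proof}
Consider a side of length \(\ell\) whose arm equals \(s\). For \(s<\ell\) its cut count can be written as \(K_{1+M(t(\ell-s))}\), where the unit-rate Poisson process \(M\) and the sequence \((K_n)\) are independent of the arm. For \(s=\ell\) the count is zero. Define \(\nu^\circ\) by setting \(s=0\) on both sides. The derivative of \(\E K_{1+M(u)}\) is \(\E(M(u)+2)^{-1}\le1/u\). The two counts on a side therefore differ with probability at most \(\min(1,-\log(1-s/\ell))\le2s/\ell\).

Let \(\rho=7/5\) and \(\varphi(u)=\E\rho^{K_{1+M(u)}}\). Shifting the Poisson index gives
\[
 \varphi'(u)=(\rho-1)\,\E\frac{\rho^{K_{1+M(u)}}}{M(u)+2}\le\frac{(\rho-1)\varphi(u)}u .
\]
Hence \(\varphi(u)\le C(1+u)^{2/5}\) and \(\varphi(t(\ell-s))\ge(1-s/\ell)\varphi(t\ell)\). It follows that
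\[
 \E\rho^{\nu^\circ}\le C(1+t)^{4/5},\qquad \E[\rho^{\nu^\circ}-\rho^{\nu}\mid A_t^\pm]\le CL_t(1+t)^{4/5}.
\]
Put \(\phi_t=2+\log(A_t^-A_t^+/L_t^2)\). The moments of \(\phi_t\) and of \((1+t)L_t\) are bounded uniformly in \(t\). For untruncated exponential arms, \(A_t^-/L_t\) is uniform and independent of \(L_t\). Thus \(|\E\phi_t|+|\E L_t\phi_t|\le Ce^{-\beta t}\). Since \(|1\{\nu=h\}-1\{\nu^\circ=h\}|\le C\rho^{-h}(\rho^{\nu^\circ}-\rho^\nu)\), we obtain
\[
 \bigl|\E[L_t\phi_t;\nu(t)=h]\bigr|+\E[L_t^2;\nu(t)=h]\le C\rho^{-h}(1+t)^{-6/5}.
\]
Let \(\phi\) be the value of \(\phi_t\) on the cell \(\cC_\kappa\). By \eqref{eq:occupation}, the event \(\nu(t_0)>h\) contributes \(O(\rho^{-h})\) to \(\E\phi\) and to \(\E L\). By the coupling, its complement contributes \(O(1/t_0)\). The process \(\nu(t)+\log(A_t^-A_t^+)\) is a martingale, since its jumps have bounded rate and are distributed as one minus a standard exponential. Optional stopping gives \(\E(\kappa+2\log L)=2+\log(\ell_-\ell_+)-\E\phi\). Finally, \eqref{eq:occupation}, the coupling and \eqref{eq:g} give
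\[
 \E L^{-1}\le\int_0^{t_0}\Pp(\nu(t)=h)\,dt+Ct_0\,\Pp(\nu^\circ(t_0)\le h)+C\le C\int_0^{t_0}g(t)\,dt .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:reduction}
Let \(n^\circ\) be independent of \(\nu^\circ=\nu^\circ(t_0)\), with \(\Pp(n^\circ=n)=(n+1)(1-q)^2q^n\) and \(q=Rf(x)/(1+Rf(x))\). Then
\[
 \mu^{\ins}_{m,h}(x)=\lambda_m+2\gamma+O(\varepsilon),\qquad
 \mu_{m,h}(x)=\lambda_m+2\gamma-\E[\chi_{n^\circ}(h-\nu^\circ);\,\nu^\circ\le h]+O(\varepsilon).
\]
\end{lemma}

\begin{proof}
Let \(\cE\) be the event that one of the first \(\kappa\) cuts creates a box or a cell without sample points. An interval of length \(u\) is empty with probability at most \(e^{-mf_{\min}u}\). Integrating over the position and time of the cut gives
\[
 \Pp(\cE)\le\frac2{mf_{\min}}\int_0^{t_0}\Pp(\nu(t)<h)\,dt .
\]
Off \(\cE\), each of the two scores equals \(\kappa\) plus the corresponding score in a fresh tree on the points of \(\cC_\kappa\), with limit \(h-\kappa\). By \eqref{eq:crude} and \eqref{eq:g}, using this description on \(\cE\) as well changes the means by \(O(\varepsilon)\).

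Let \(n=|S_m\cap\cC_\kappa|\). Given the cuts it is binomial with parameters \(m\) and \(p=F(\cC_\kappa)\), so
\begin{equation}
 \E[H_n\mid p]=\sum_{j=1}^m\frac{1-(1-p)^j}j=\log(mp)+\gamma+O\Bigl(\frac1{mp}\Bigr),\qquad
 \E\Bigl[\frac1{n+1}\Bigm|p\Bigr]\le\frac1{mp}.
 \label{eq:binomial}
\end{equation}
Since \(\log p=\log(f(x)L)+O(L)\), Lemma~\ref{lem:cell} gives \(\E[\kappa+c(n+1)]=\lambda_m+2\gamma+O(\varepsilon)\).

It remains to average the fresh score minus \(c(n+1)\). On \(\nu(t_0)>h\) this difference is at most \(2/(n+1)\) in absolute value and contributes \(O(\varepsilon)\). On \(\nu(t_0)\le h\) we make three replacements. The count \(\nu(t_0)\) becomes \(\nu^\circ\), the arms become untruncated exponentials, and the sample in the cell becomes a Poisson process of constant intensity \(mf(x)\). The first two cost \(O(1/t_0)\) in total variation. The third costs \(O(m\E L_{t_0}^2)=O(R^2/m)\), by the Poisson approximation of the binomial law and the Lipschitz condition. In both models the difference is bounded by the number of points in the cell, which has second moment \(O(R^2)\). By Cauchy--Schwarz its mean changes by \(O(R^2/\sqrt m)=O(\varepsilon)\). In the new model the number of points has the law of \(n^\circ\). Given \(\nu^\circ\), \(n^\circ\) and the cell length, the relative positions of these points and of the query are iid uniform. Lemma~\ref{lem:uniform} now applies.
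\end{proof}

\subsection{Endpoints and complete trees}

\begin{lemma}
\label{lem:endpoint}
Formula \eqref{eq:endpoint} holds.
\end{lemma}

\begin{proof}
An exterior query follows the nearest extreme point, so by reflection we may take \(x=a\). Then \(|\cC_j|=(b-a)e^{-\xi_j}\), where \(\xi_0=0\) and \(\xi_1<\xi_2<\cdots\) are unit-rate Poisson arrivals. Let \(\tau\) be the first index with \(|\cC_\tau|\le R/m\). Then \(\tau-1\) is Poisson with mean \(\log(m(b-a)/R)\), and \(m|\cC_\tau|/R\) is uniform and independent of \(\tau\). The probability that one of the first \(\tau\) cuts creates an empty box or cell is at most \(Cm^{-1}\E\sum_{j<\tau}|\cC_j|^{-1}\le C/R\). As in Lemma~\ref{lem:reduction}, we may restart the tree after \(\min(h,\tau)\) cuts at a cost \(o(1)\).

On \(\tau>h\), formula \eqref{eq:binomial} gives the conditional mean \(h+2(\Lambda-\xi_h)-2+O(|\cC_h|+1/R)\). Here \(\E|\cC_h|=(b-a)2^{-h}\to0\). On \(\tau\le h\), making the \(n\) points of \(\cC_\tau\) uniform changes the mean by \(O(R^3/m)\). The fresh tree then has mean score \(H_{n-1}+\E\delta(k_{h-\tau})\), where the chain from Lemma~\ref{lem:uniform} starts at \(n\). Both terms are read as zero for \(n=0\). The second term contributes at most
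\[
 \max_j\Pp(\tau=j)\;\E\sum_i\delta(k_i)\le C\frac{(\log R)^2}{\sqrt{\log m}}=o(1).
\]
By \eqref{eq:binomial}, the first term has conditional mean \(\Lambda-\xi_\tau\) up to an error that tends to zero in \(L^1\). The range \(m|\cC_\tau|<1\) contributes only \(O(1/R)\) to this error. Wald's identity for the stopping index \(\min(h,\tau)\) now yields
\[
 \mu_{m,h}(a)=\Lambda+\E[\Lambda-\xi_h-2;\,\tau>h]+o(1).
\]
The events \(\tau>h\) and \(\xi_h\le\Lambda\) differ only when \(\xi_h\) is within \(O(\log R)\) of \(\Lambda\). There its density \(p_{h-1}\) is \(O((\log m)^{-1/2})\), so exchanging the events costs \(o(1)\). To finish, use \(\E(\Lambda-\xi_h)_+=\E(P_\Lambda-h)_+\) and \(\Pp(\xi_h\le\Lambda)=\Pp(P_\Lambda\ge h)\).
\end{proof}

\begin{lemma}
\label{lem:complete}
For \(h=\infty\), formulas \eqref{eq:first} and \eqref{eq:endpoint} hold with error \(O(\log m/m)\).
\end{lemma}

\begin{proof}
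The inserted depth is the number of occupied boxes. On a side of length \(\ell\), the far ends of the boxes lie at distance \(\ell\) and at the points of a Poisson process with intensity \(dv/v\). Given its far end \(v\), a box has length \(u\) uniform on \((0,v)\). The lengths therefore have intensity \(du/u\) on \((0,\ell)\). A box is occupied with probability \(1-e^{-mf(x)u}+O(muv\,e^{-\beta mu})\). The error averages to \(O(\min(1/m,mv^2))\) over \(u\), and its expected sum is \(O(\log m/m)\). The mean contribution of the side is thus \(\log(mf(x)\ell)+\gamma+O(\log m/m)\). This also covers a query inserted at an endpoint.

Let \(d_j^\pm\) be the ordered distances from an interior \(x\) to the sample on its two sides. Both sides are nonempty outside an exponentially rare event. Formula \eqref{eq:leaf} and linear interpolation then give
\[
 D_\infty(x;S_m)-D_\infty(x;S_m\cup\{x\})=-1+\sum_\pm\sum_{j\ge2}
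 \frac{d_j^\pm-d_{j-1}^\pm}{d_j^\pm-d_1^\pm}\cdot\frac{d_1^\pm}{d_j^\pm}\cdot\frac{d_1^\mp}{d_j^\pm+d_1^\mp}.
\]
The sum of the first factors is at most the depth of a neighbor of \(x\), which has \(L^2\) norm \(O(\log m)\). The \(L^2\) norms of \(d_1^\pm\) are \(O(1/m)\). Fix a small \(\beta\). For \(j>\beta m\), the distances \(d_j^\pm\) are bounded below outside an exponentially rare event, so these terms have total mean \(O(\log m/m)\). Replacing each length by its probability multiplies a term by \(1+O(d_j^\pm+d_1^\mp)\), which again costs \(O(\log m/m)\).

Now join the ends of the probability scale into a circle. The \(m+1\) arcs formed by the query and the sample are normalized iid exponentials. Outside an exponentially rare event, the terms with \(j\le\beta m\) agree with those computed on the circle. There beta--gamma independence makes the three factors independent, with means \(1/(j-1)\), \(1/j\) and \(1/(j+1)\). These products sum to \(\frac14+O(m^{-2})\) on each side, so the difference has mean \(-\frac12+O(\log m/m)\). At an endpoint there is one side and no third factor. The same change of scale gives the mean \(-1+\sum_{j=2}^m1/(j(j-1))+O(\log m/m)=O(\log m/m)\).
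\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
By Lemmas~\ref{lem:endpoint} and \ref{lem:complete}, only \eqref{eq:first} and \eqref{eq:second} remain. Suppose that \(\liminf h/\log m>1\), and write \(G=G_h(\lambda_m)\asymp g(m)\). Lemma~\ref{lem:records} gives \(2r_h(2\log m)\le1-\beta\) for large \(m\). By \eqref{eq:g}, the last term of \(\varepsilon\) is \(O(R^{-\beta}G\log m)=o(G)\). Also \(g(m)\ge p_{\lfloor\log m\rfloor}(2\log m)=m^{\log2-1+o(1)}\), and \(1-\log2<\frac13<\log\frac75\). Hence \(\varepsilon=o(G)\).

The correction in Lemma~\ref{lem:reduction} equals
\begin{equation}
 \sum_r\bigl[\E\chi_{n^\circ}'(r)\,\Pp(\nu^\circ=h-r)+\E\chi_{n^\circ}''(r)\,\Pp(\nu^\circ\le h-r)\bigr].
 \label{eq:convolution}
\end{equation}
The parameter of \(\nu^\circ\) in Lemma~\ref{lem:records} is \(\lambda_m-2\log(Rf(x))\). Let \(r_*=(\log m)^{1/4}\). If \(k\) and \(\lambda\) are within \(O(r_*)\) of \(h\) and \(\lambda_m\), then \(r_k(\lambda)=1-z+O((\log m)^{-1/2})\). The identities defining \(r_k\) therefore give, uniformly for \(r\le r_*+1\),
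\[
 \Pp(\nu^\circ\le h-r)=(1+o(1))z^rQ,\qquad Q=\Gamma(z)^{-2}(Rf(x))^{2-2z}G .
\]
Taking differences gives \(\Pp(\nu^\circ=h-r)=(1-z+o(1))z^rQ\) for \(r\le r_*\). For \(r>r_*\), the probabilities and their approximations are \(O(Q)\). By the last bound of Lemma~\ref{lem:uniform}, those terms contribute \(O(2^{-r_*}R^4Q)=o(G)\). The binomial series gives \(\E u_{n^\circ}(z)=(1+Rf(x))^{2z-2}\). Each fixed value of \(n^\circ\) contributes \(O(R^{-2})\) to this mean, a vanishing fraction. Lemma~\ref{lem:uniform} now shows that \eqref{eq:convolution} is \((B(z)+o(1))G\), which proves \eqref{eq:second}.

It suffices to prove \eqref{eq:first} along subsequences on which \(h/\log m\to\alpha\in[0,\infty]\). If \(\alpha\ge2\), then \(z\to1\) and \eqref{eq:second} applies. If \(\alpha<2\), then \(G_h(\lambda_m)\) and \(\Pp(\nu^\circ\le h)\) are \(O(m^{-\beta})\). Since \(|\chi_n|\le n\), \(\E n^\circ=O(R)\) and \(\varepsilon\to0\), the claim follows from Lemma~\ref{lem:reduction}.
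\end{proof}

\subsection{Comparison with Jain et al.}

Theorem 1 of \citet{jain2026} gives the case \(h=\infty\) of \eqref{eq:first} and \eqref{eq:endpoint}, for the same densities and with error \(o(1)\). Their simulations suggest an endpoint error of order \(\log m/m\), and Lemma~\ref{lem:complete} proves an upper bound of this order. Their interior constant \(2\gamma-\frac12\) is valid exactly when \((h-2\log m)/\sqrt{\log m}\to\infty\). At \(h=2\log m+\theta\sqrt{2\log m}+O(1)\) the constant is \(2\gamma-\frac12\Phi(\theta)\), where \(\Phi\) is the standard normal distribution function. They also show that the difference between the two bracketing training depths has a nondegenerate limit. By Lemma~\ref{lem:local} below, this difference tends to zero whenever \(G_h(\lambda_m)\to0\).

The endpoint transition occurs at \(h=\log m\). If \(\limsup h/\log m<1\), then \eqref{eq:endpoint} becomes \(2\Lambda-h-2+o(1)\). The height limit then changes even the leading term, because \(c(n)\) estimates a two-sided depth.

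\section{Variance over a shared reference pool}
\label{sec:variance}

For \(N\ge m\), let \(U(x)\) be the average of \(D_h(x;S)\) over all \(m\)-point subsets \(S\) of \(\{X_1,\ldots,X_N\}\). This is the mean path length in an infinite forest, and \(\E U(x)=\mu_{m,h}(x)\). We use two classical inequalities for a symmetric square-integrable kernel \(\varphi(X_1,\ldots,X_m)\). Its \(U\)-statistic \(U_\varphi\) satisfies
\begin{equation}
 \frac{m^2}N\Var\E[\varphi\mid X_1]\le\Var U_\varphi\le\frac mN\Var\varphi
 \label{eq:hoeffding}
\end{equation}
\citep{hoeffding1948}. Also \(\Var\varphi\le m\E(\varphi-\varphi')^2\) for any function \(\varphi'\) of \(X_1,\ldots,X_{m-1}\) \citep{efron1981}.

\subsection{Rates and limit laws}

Define
\[
 V=V_{m,h}=\int_0^mg(t)^2\,dt=1+\int_1^m\Pp(P_{2\log t}\le h)^2\,dt .
\]

\begin{theorem}
\label{thm:variance}
Fix distinct \(x,x'\in(a,b)\). For all sufficiently large \(m\) and \(h\), including \(h=\infty\), and all \(N\ge m\),
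\begin{equation}
 \Var U(x)\asymp\frac{V_{m,h}}N,\qquad \Var\bigl(U(x)-U(x')\bigr)\asymp\frac{V_{m,h}}N .
 \label{eq:order}
\end{equation}
Suppose that \(m,h\to\infty\) with \(\limsup h/\log m\le\frac32\). Then, for any \(N=N_m\ge m\),
\begin{equation}
 \Var U(x)\sim\frac{\pi}{2\Gamma(\frac34)^4}\,\frac{V_{m,h}}{Nf(x)\sqrt{(x-a)(b-x)}},\qquad
 V_{m,h}\sim\frac{16}{3\sqrt{\pi h}}\Bigl(\frac{16}9\Bigr)^h\bigl[1-G_{2h}(3\log m)\bigr].
 \label{eq:constant}
\end{equation}
In this regime the standardized scores at finitely many distinct interior queries converge jointly to independent standard normal variables.
\end{theorem}

For \(h=\infty\) we have \(V=m\), and \eqref{eq:order} is the rate in Theorem 3 of \citet{jain2026}. If \(h/\log m\to\alpha>\frac32\), then \eqref{eq:g} gives \(V\asymp mg(m)^2\). Together with \eqref{eq:constant} and Stirling's formula, this shows that
\[
 \frac{\log V_{m,h}}{\log m}\to
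 \begin{cases}
  \alpha\log(16/9),&0\le\alpha\le\frac32,\\
  2\alpha-3-2\alpha\log(\alpha/2),&\frac32\le\alpha\le2,\\
  1,&\alpha\ge2.
 \end{cases}
\]
Complete trees concentrate only if \(m/N\to0\). In contrast, \(V/m=\int_0^1g(mu)^2du\) tends to zero exactly when \(g(m)\) does. The variance therefore vanishes at \(N=m\) exactly when \((2\log m-h)/\sqrt{\log m}\to\infty\). The standard limit has \(\alpha=1/\log2\approx1.443\) and lies in the first regime.

\begin{corollary}[The standard forest]
\label{cor:standard}
Let \(h=\lceil\log_2m\rceil\), \(N\ge m\) and \(m\to\infty\). At an interior query,
\[
 \lambda_m+2\gamma-\mu_{m,h}(x)\sim B\Bigl(\frac1{2\log2}\Bigr)G_h(\lambda_m)\asymp\frac{m^{-\vartheta}}{\sqrt{\log m}},\qquad
 \vartheta=1-\frac{1+\log\log2}{\log2}\approx0.086,
\]
\[
 \Var U(x)\sim\frac{8\sqrt\pi}{3\Gamma(\frac34)^4}\,\frac{(16/9)^h}{Nf(x)\sqrt{h(x-a)(b-x)}} .
\]
If \(N=O(m)\), then \((U(x)-\lambda_m-2\gamma)/\sqrt{\Var U(x)}\) is asymptotically standard normal. At or beyond an endpoint the mean is \(\Lambda+o(1)\), and the variance is asymptotically equal to that of complete trees, which has order \(m/N\).
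\end{corollary}

\subsection{Short paths for a fixed sample}

From now on \(x\) is interior, \(S\) is \(S_m\) or \(S_{m-1}\), and \(n_t=|S\cap\cC(t)|\). The letter \(Z\) denotes a nonnegative function of \(S\), each of whose moments is bounded uniformly in \(m\). It may change from line to line, but it does not depend on \(h\), on \(t\) or on the intervals considered. A \emph{spacing} is the closure of a component of \([a,b]\setminus S\).

Let \(\Xi\) be the least \(\xi\ge1\) such that \(m|J|\le\xi+\sqrt{m\dist(x,J)}\) for every spacing \(J\). If \(\Xi>\xi>2\), then for some integer \(j\ge0\) an empty subinterval of the support, of length \((\xi+\sqrt j-2)/(2m)\), extends outward from \(x\pm(j+1)/m\). A union bound gives \(\Pp(\Xi>\xi)\le Ce^{-\beta\xi}\).

The centered number of observations between \(x\) and \(x\pm j/m\) has \(p\)th absolute moment \(O(j^{p/2})\), and \(\sum_jj^{-p/4}<\infty\) for \(p>4\). By monotonicity between grid points, \(\bigl||S\cap I|-mF(I)\bigr|\le Z(1+m|I|)^{3/4}\) for all intervals \(I\ni x\) in the support. In particular, either \(m|I|\le CZ^4\) or \(|S\cap I|\ge mF(I)/2\), when \(Z\ge1\). Enlarging \(Z\), we get
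\begin{equation}
 n_t\le Z(1+mL_t),\qquad mL_t\le Z(n_t+1),\qquad
 \Bigl|\frac{mf(x)L_t}{n_t+2}-1\Bigr|\le Z\bigl(L_t+(mL_t)^{-1/4}\bigr).
 \label{eq:counts}
\end{equation}

The next lemma shows that empty boxes raise the probability of a short path by at most a factor \(Z\), however small that probability is.

\begin{lemma}
\label{lem:short}
For every \(t>0\) and every interval \(I\ni x\) in the support,
\begin{gather}
 \E_\Pi[e^{tL_t/5};\,\nu^*(t)\le h]\le Zg(t),
 \label{eq:short}\\
 \int_t^{2t}\Pp_\Pi\bigl(\nu^*(s)\le h,\ \nu^*(s)\ne\nu(s),\ T_I>s\bigr)\,ds\le Zt\sqrt{t/m}\;g(t)e^{-t|I|/2}.
 \label{eq:mismatch}
\end{gather}
\end{lemma}

\begin{proof}
Remove the atoms in \(I\). The remaining process is independent of \(T_I\), and it produces the same cuts as \(\Pi\) before \(T_I\). The sample divides \([a,b]\setminus I\) into pieces. Call the pieces at \(a\) and \(b\) terminal. A box is occupied exactly when its cut is the first one in a nonterminal piece.

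Let \(t\le m\), and run the two sides until independent exponential times \(T_\pm\) of mean \(t\). By \eqref{eq:phantom}, the cut counts in the pieces are independent Poisson variables. Let \(\theta_j\) be their means in the nonterminal pieces, \(\theta_*\) the total terminal mean, and \(\lambda\) the sum of all the means. Write \(M\) for the number of cuts and \(M^*\) for the number of nonterminal pieces that are cut. Put \(q_j=e^{\theta_j}-1\) and \(W=\theta_*+\sum_j(q_j-\theta_j)\). The probability \(\Pp_\Pi(M^*=k)\) is \(e^{\theta_*-\lambda}\) times the \(k\)th elementary symmetric function of the \(q_j\), and that function is at most \((\sum q_j)^k/k!\). Hence
\[
 \Pp_\Pi(M^*\le h)\le e^{W-\theta_*}G_h(\lambda-\theta_*)\le e^WG_h(\lambda).
\]
Subtracting \(\Pp_\Pi(M\le h)=G_h(\lambda)\) bounds the probability of \(M^*\le h<M\). The event \(M^*\ne M\) requires a terminal cut or two cuts in one piece. Counting such cuts and pairs gives \(\Pp_\Pi(M^*\ne M\le h)\le(\theta_*+\frac12\sum\theta_j^2)G_h(\lambda)\le WG_h(\lambda)\). Therefore
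\[
 \Pp_\Pi(M^*\le h,\ M^*\ne M)\le2We^WG_h(\lambda).
\]

To bound \(W\), let \(0=d_0<d_1<\cdots\) be the distances from \(I\) to the ends of the pieces on one side, and put \(y_j=1+td_j\). Then \(e^{\theta_j}=y_j/y_{j-1}\). The \(j\)th piece lies in a spacing within \(|I|+d_{j-1}\) of \(x\). The definition of \(\Xi\) gives, for the terminal piece as well,
\[
 q_j\le\omega\,y_{j-1}^{-1/2},\qquad \omega=\sqrt{t/m}\,\bigl(\Xi+1+\sqrt{t|I|}\bigr).
\]
Moreover \(q_j-\theta_j\le q_j(1-e^{-\theta_j})\le2q_j(1-e^{-\theta_j/2})\le2\omega(y_{j-1}^{-1/2}-y_j^{-1/2})\). Telescoping on both sides gives \(W\le6\omega\). The total mean satisfies \(\lambda\ge2\log^+t-2\log(1+t|I|)-C\), so \(G_h(\lambda)\le C(1+t|I|)^2g(t)\).

Fix \(\epsilon\in(0,1]\) and suppose that \(t\le\epsilon^2m\). Then \(e^W\le C\exp(6\epsilon\Xi+6\sqrt{t|I|})\). The counts increase with time, and \(\Pp(T_\pm\le t)=1-e^{-1}\) on each side. Multiplying by \(\Pp_\Pi(T_I>t)=e^{-t|I|}\), we obtain
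\begin{equation}
 \Pp_\Pi(\nu^*(t)\le h,\ T_I>t)\le C_\epsilon\,\Xi e^{6\epsilon\Xi}g(t)e^{-t|I|/2}.
 \label{eq:interval}
\end{equation}
For \eqref{eq:mismatch}, consider a side on which the two counts differ. Its exponential time has density at least \(e^{-2}/t\) on \([t,2t]\). Use monotonicity on the other side. This gives \eqref{eq:mismatch} with the factor \(C_\epsilon\Xi e^{6\epsilon\Xi}\). For \(t>\epsilon^2m\), bound the count outside \(I\) from below by its value at time \(\epsilon^2m\), and use \(g(\epsilon^2m)\le\epsilon^{-4}g(t)\). This gives \eqref{eq:interval}, which implies \eqref{eq:mismatch} in this range.

Since \(\Xi\) has an exponential tail, \(Z=\inf_\epsilon C_\epsilon\Xi e^{6\epsilon\Xi}\) has bounded moments of every order. Finally, if \(L_t>r\), one arm exceeds \(r/2\). Thus \eqref{eq:interval} gives \(\Pp_\Pi(\nu^*(t)\le h,L_t>r)\le2Zg(t)e^{-tr/4}\), and \eqref{eq:short} follows by integration.
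\end{proof}

\subsection{The effect of one added observation}

Errors will be measured by
\[
 \eta=\int_0^1g(mu)\log(2/u)\,du,\qquad V'=1+\int_0^mg(t)^2\sqrt{t/m}\,dt .
\]
We have \(g(m)\le\eta\), and Cauchy--Schwarz gives \(m\eta^2\le CV'\le CV\). By \eqref{eq:g} and dominated convergence, \(\eta\to0\) whenever \(g(m)\to0\). For \(r>0\),
\begin{equation}
 \Theta(r):=\int_0^\infty\E_\Pi[\log(2+mL_t);\,\nu^*(t)\le h,\ L_t\ge r]\,dt\le Z\eta\,(m+1/r).
 \label{eq:theta}
\end{equation}
Indeed, by \eqref{eq:short} the integrand is at most \(Zg(t)\log(2m/t)\) for \(t\le m\), and at most \(Zg(m)e^{-tr/10}\) for \(t>m\). Let \(\sigma\) be the index of the \(h\)th box occupied by \(S\), with \(\sigma=\infty\) if there is none.

\begin{lemma}
\label{lem:local}
Let \(I_0\) be the union of the spacings that meet \([x-1/m,x+1/m]\). For \(w\in I_0\) and \(|y-x|\le1/m\),
\[
 |D_h(w;S)-D_h(x;S\cup\{x\})|\le Z\eta,\qquad
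 \E|D_h(x;S\cup\{y\})-D_h(x;S\cup\{x\})|\le C\eta\sqrt{m|y-x|}.
\]
\end{lemma}

\begin{proof}
For large \(m\) we have \(2/m\le|I_0|\le Z/m\), and at most \(Z\) observations lie within \(1/m\) of \(I_0\). Each query considered shares its node with a training neighbor in \(I_0\). For a node inside a cell of length \(L\), split \eqref{eq:leaf} at \(d_{j-1}=1/m\). The near terms sum to at most \(Z\), and the others to at most \(\log^+(mL)\). Add one cut and the leaf adjustment, and use \eqref{eq:counts}. If the node lies in \(\cC(T-)\) just before a stopping time \(T\), the score accumulated from \(T\) on thus has conditional mean at most \(Z\log(2+mL_{T-})\).

In the first comparison, the two paths make the same cuts before \(T_{I_0}\). If they reach depth \(h\) by then, \(\cC_\sigma\) contains \(I_0\) and the scores differ by \(2/(|S\cap\cC_\sigma|+1)\). By \eqref{eq:occupation} and \eqref{eq:counts}, this contributes at most \(Z\Theta(|I_0|)/m\). Otherwise use the preceding bound at \(T_{I_0}\). This time has rate \(|I_0|\), so the contribution is at most \(Z|I_0|\Theta(|I_0|)\). Both are at most \(Z\eta\) by \eqref{eq:theta}.

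In the second comparison, let \(J\) be the interval between \(x\) and \(y\), and let \(d=\dist(x,S)\). The depths and node sizes agree before \(T_J\). The scores can differ only if the depth is still below \(h\) and the cell still meets \(S\) at that time. The difference is therefore at most
\[
 Z|J|\,\Theta(\max(|J|,d))\le Z\eta\,\bigl(m|J|+\min(1,|J|/d)\bigr).
\]
The density of \(d\) is at most \(Cm\), so the last factor has second moment \(O(m|J|)\). Apply Cauchy--Schwarz.
\end{proof}

Define
\[
 \Psi_x(y)=\int_0^m\Pp(\nu(t)=h,\ y\in\cC(t))\,dt .
\]
Then \(\Psi_x(y)\le1/|y-x|\), and \(\int\Psi_x\le1\) by \eqref{eq:occupation}. Since \(\nu^*\le\nu\), the integrand is at most \(Cg(t)e^{-t|y-x|/5}\) by \eqref{eq:short}. For nonnegative \(\phi\) and \(k\) on \((0,\infty)\), the substitution \(u=ts\) and Minkowski's inequality give
\begin{equation}
 \Bigl\|\int_0^\infty\phi(t)k(ts)\,dt\Bigr\|_{L^2(ds)}\le\|\phi\|_2\int_0^\infty k(u)u^{-1/2}\,du .
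 \label{eq:hardy}
\end{equation}
In particular \(\int\Psi_x^2\le CV\).

\begin{lemma}[Linear approximation]
\label{lem:linear}
For large \(m\), all \(h\ge1\) and all \(N\ge m\),
\[
 \Var\Bigl(U(x)-\frac2{Nf(x)}\sum_{i=1}^N\Psi_x(X_i)\Bigr)\le\frac{CV'}N .
\]
\end{lemma}

\begin{proof}
The statistic has kernel \(D_h(x;S_m)-\frac2{mf(x)}\sum_{i\le m}\Psi_x(X_i)\). By \eqref{eq:hoeffding}, it suffices to bound the variance of this kernel by \(CV'/m\). Lemma~\ref{lem:local} lets us replace the held-out score by the inserted score. Take \(S=S_{m-1}\) and \(\Delta(y)=D_h(x;S\cup\{x,y\})-D_h(x;S\cup\{x\})\). By the Efron--Stein inequality, it is enough to prove
\begin{equation}
 \E\int_a^b\Bigl(m\Delta(y)-\frac{2\Psi_x(y)}{f(x)}\Bigr)^2dy\le CV'.
 \label{eq:target}
\end{equation}
By reflection take \(y=x+s\) with \(s>0\). The score is unchanged if \(y\) falls in an occupied box of index at most \(\sigma\). Thus \(\Delta=\Delta_1+\Delta_2\), where \(\Delta_1\) comes from the event that \(\sigma<\infty\) and \(y\in\cC_\sigma\), and \(\Delta_2\) from the event that \(y\) falls in an empty box of index below \(\sigma\).

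In the first case only the leaf size changes. By \eqref{eq:occupation},
\[
 m\Delta_1(y)=\int_0^m\E_\Pi\Bigl[\frac{2mL_t}{n_t+2};\,\nu(t)=\sigma,\ y\in\cC(t)\Bigr]dt
 +O\bigl(m\,\Pp_\Pi(\nu^*(m)\le h,\ y\in\cC(m))\bigr),
\]
where the last term covers \(\nu(m)\le\sigma\). That term is at most \(Zmg(m)e^{-ms/5}\), and it contributes \(O(m\eta^2)\) to \eqref{eq:target}. In the integral, replace the fraction by \(2/f(x)\). By \eqref{eq:counts}, \eqref{eq:short} and \(s\le L_t\le C(1+tL_t)/(1+t)\), the error is at most
\begin{equation}
 Z\int_0^mg(t)\Bigl[\frac1{1+t}+\Bigl(\frac tm\Bigr)^{1/4}\Bigr]\bigl(1+(ts)^{-1/4}\bigr)e^{-ts/10}\,dt .
 \label{eq:error}
\end{equation}
Next replace the event \(\nu(t)=\sigma\) by \(\nu(t)=h\). Both imply \(\nu^*(t)\le h\), and they coincide when \(\nu^*(t)=\nu(t)\). Sum \eqref{eq:mismatch} with \(I=[x,y]\) over \(t=m2^{-j}\), \(j\ge1\). Since \(g\) is nonincreasing, the sum is again bounded by \eqref{eq:error}. The integral has become \(2\Psi_x(y)/f(x)\). By \eqref{eq:hardy}, the squared \(L^2(ds)\) norm of \eqref{eq:error} is at most \(ZV'\).

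In the second case, let \(v'<y<v\) be the neighbors of \(y\) in \(S\cup\{x\}\). For the box of \(y\) to be empty, the first atom in \([x,v]\) must lie in \((y,v)\). Call its time \(T\), and note that \(\nu^*(T-)<h\). The first atom in \([x,y]\) must then lie in \((v',y)\), which has conditional probability \((y-v')/s\). Adding \(y\) changes the number of cuts by at most one, and both leaves have at most \(n_{T-}+1\) points. Hence
\[
 |\Delta_2(y)|\le Z\,\frac{(y-v')(v-y)}s\,\Theta(v-x)\le Z\eta\,\frac{(1+m(v-v'))^2}{1+ms}.
\]
The moments of \(m(v-v')\) are bounded uniformly in \(y\), so this contributes \(O(m\eta^2)\) to \eqref{eq:target}. If \(y\) has no right neighbor, the condition on \([x,y]\) alone gives \(|\Delta_2(y)|\le(1+c(m))(b-v')/\ell_+\). These \(y\) contribute \(O(m^2(\log m)^2\,\E(b-v')^3)=O((\log m)^2/m)\), where \(v'=\max(S\cup\{x\})\). This proves \eqref{eq:target}.
\end{proof}

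\subsection{The leading variance constant}

\begin{lemma}
\label{lem:kernel}
Suppose that \(m,h\to\infty\) with \(\limsup h/\log m\le\frac32\). Then \(V'=o(V)\), the formula for \(V\) in \eqref{eq:constant} holds, and
\[
 \int_a^b\Psi_x(y)^2\,dy\sim\frac{\pi V}{8\Gamma(\frac34)^4\sqrt{\ell_-\ell_+}} .
\]
\end{lemma}

\begin{proof}
Since \(g\to1\) pointwise, \(V\to\infty\). In the variable \(\lambda=2\log t\), the measure \(g^2dt\) on \([1,m]\) has density \(\frac12e^{\lambda/2}G_h(\lambda)^2\). Its logarithmic derivative \(\frac12-2r_h(\lambda)\) is nonincreasing. By Lemma~\ref{lem:records}, this derivative is bounded away from zero outside any fixed window \(|\lambda/h-\frac43|\le\epsilon\). It is positive to the left of the window and negative to the right. Since \(2\log m\ge(\frac43-o(1))h\), we can let \(\epsilon\to0\) so slowly that
\[
 \cT=\{t\le m:\ |2h^{-1}\log t-\tfrac43|\le\epsilon\}
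\]
has mass \((1-o(1))V\) and diverging logarithmic length. On \(\cT\) we have \(r_h\to\frac14\) uniformly, so the logarithmic derivative tends to zero there. Every subinterval of \(\cT\) with bounded logarithmic length therefore has mass \(o(V)\). It follows that \([m/D,m]\) has mass \(o(V)\) for each fixed \(D\), and hence \(V'=o(V)\). Also
\[
 V\sim16\int_1^mp_h(2\log t)^2\,dt=8\binom{2h}h\Bigl(\frac23\Bigr)^{2h+1}\bigl[1-G_{2h}(3\log m)\bigr],
\]
and Stirling's formula gives the expression in \eqref{eq:constant}.

The event \(x+s\in\cC(t)\) has probability \(e^{-ts}\). Given this event, \(\nu(t)\) has the law in Lemma~\ref{lem:records} with \(\iota=0\) and lengths \(\ell_-\) and \(\ell_+-s\). The left side is symmetric. Uniformly for \(t\in\cT\) and \(ts\le D\), we obtain
\[
 \Pp(\nu(t)=h,\ x\pm s\in\cC(t))=(1+o(1))\,\frac{g(t)e^{-ts}}{4\Gamma(\frac34)^2(\ell_-\ell_+)^{1/4}} .
\]
Both sides are at most \(Cg(t)e^{-ts/5}\) everywhere. By \eqref{eq:hardy}, the times \(t\notin\cT\) contribute \(o(\sqrt V)\) in \(L^2(ds)\). The range \(ts>D\) contributes at most \(\sqrt V\) times a quantity that vanishes as \(D\to\infty\). It remains to evaluate, for \(\phi=g1_\cT\),
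\[
 \int_0^\infty\Bigl(\int\phi(t)e^{-ts}dt\Bigr)^2ds=\int_0^\infty\frac{du}{1+u}\int\phi(t)\phi(ut)\,dt .
\]
For fixed \(u\), we have \(g(ut)/g(t)\to u^{-1/2}\) uniformly when \(t\) and \(ut\) lie in \(\cT\). The points of \(\cT\) with \(ut\notin\cT\) have mass \(o(V)\). The inner integral is thus asymptotic to \(u^{-1/2}V\), and by Cauchy--Schwarz it never exceeds this value. By dominated convergence the whole expression is asymptotic to \(V\int_0^\infty u^{-1/2}(1+u)^{-1}du=\pi V\). Adding the two sides of \(x\) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
The upper bounds in \eqref{eq:order} follow from Lemma~\ref{lem:linear} and \(\int\Psi_x^2\le CV\).

Under the hypothesis of Lemma~\ref{lem:kernel}, the remainder in Lemma~\ref{lem:linear} has variance \(o(V/N)\). The bounds \(\Psi_x(y)\le1/|y-x|\) and \(\int\Psi_x\le1\) show that \(\Var\Psi_x(X_1)\sim f(x)\int\Psi_x^2\). They also show that \(\Psi_x(X_1)\) and \(\Psi_{x'}(X_1)\) have bounded covariance. This proves \eqref{eq:constant} and both lower bounds in this regime. Moreover
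\[
 \sup\Psi_x\le Cm\eta\le C\sqrt{mV'}=o(\sqrt{NV}).
\]
Lindeberg's condition therefore holds for every fixed linear combination of the scores, which gives the normal limit.

If a lower bound in \eqref{eq:order} failed, it would fail along a sequence with \(m,h\to\infty\) and \(h/\log m\to\alpha\in[0,\infty]\). Only \(\alpha>\frac32\) remains. Then \(2r_h(2\log m)\le\frac12-\beta\), and \eqref{eq:g} gives \(V\asymp mg(m)^2\) and \(\eta\asymp g(m)\). The centered first projection of the kernel is
\[
 \psi_x(y)=\E D_h(x;S_{m-1}\cup\{y\})-\mu_{m,h}(x).
\]
Since \(\lambda_m-\lambda_{m-1}=o(g(m))\) and \(B>0\), formula \eqref{eq:second} gives \(\psi_x(x)=\mu^{\ins}_{m-1,h}(x)-\mu_{m,h}(x)\ge2\beta g(m)\). By Lemma~\ref{lem:local}, there is a fixed \(\beta'>0\) such that \(\psi_x(y)\ge\beta g(m)\) for \(|y-x|\le\beta'/m\). Hence \(\E\psi_x(X_1)^2\) is at least a constant times \(g(m)^2/m\), and \eqref{eq:hoeffding} gives the lower bound for \(U(x)\).

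For the contrast, it suffices to show that \(\psi_{x'}(y)=o(g(m))\) for the same \(y\). Use the event \(\cE\) and the cell \(\cC_\kappa\) from Lemma~\ref{lem:reduction}, with query \(x'\) and sample \(S_{m-1}\). Off \(\cE\), adding \(y\) changes the score only if \(y\in\cC_\kappa\). When \(\kappa<h\), this has probability \(O(e^{-\beta t_0})\). When \(\kappa=h\), the change is \(2/(n+1)\), whose conditional mean is \(O(1/m)\) by \eqref{eq:binomial}. By \eqref{eq:crude}, adding \(y\) therefore changes the mean by \(O(\varepsilon)=o(g(m))\). Finally, \(\mu_{m-1,h}(x')-\mu_{m,h}(x')=o(g(m))\) by \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
We have \(1<1/\log2<\frac32\), so \eqref{eq:second} and \eqref{eq:constant} both apply, and \(G_{2h}(3\log m)\to0\). Lemma~\ref{lem:records} gives \(G_h(\lambda_m)\asymp p_h(2\log m)\), and Stirling's formula gives its order. The squared bias is \(O(g(m)^2)=O(V'/m)=o(V/m)\). This permits the explicit centering when \(N=O(m)\).

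At the left endpoint, \(Y_\infty\) is the depth of the sample minimum. It is at most one plus a Poisson variable of mean \(\log((b-a)/d)\), where \(d\) is the gap between the two smallest observations. Since \(\Pp(d<m^{-1.1})=O(m^{-0.1})\) and \(h>1.4\log m\), we have \(\Pp(Y_\infty>h)=O(m^{-\beta})\). The scores \(Y_h\) and \(Y_\infty\) agree off this event, so \(\E(Y_h-Y_\infty)^2\to0\) by \eqref{eq:crude}. The means thus differ by \(o(1)\). By \eqref{eq:hoeffding}, the difference of the two \(U\)-statistics has variance \(o(m/N)\). For complete trees the endpoint variance has order \(m/N\) for all \(N\ge m\) \citep[Theorem 3]{jain2026}, so the two variances are asymptotically equal. The right endpoint follows by reflection.
\end{proof}

\section{Discussion and limitations}

A height limit changes the source of the pool variance. In complete trees it comes from the few observations within order \(1/m\) of the query. Below \(h=\frac32\log m\) it comes from rare cells of length about \(e^{-2h/3}\), which still hold many observations. This explains both the normal limit and the dependence of the constant on density and position.

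The results are one-dimensional and concern fixed queries. Above \(h=\frac32\log m\) we obtain the order of the variance but not its constant. We treat the endpoint variance only at the standard limit. The function \(B\) uses exact harmonic numbers in \(c(n)\), whereas implementations often use a logarithmic approximation. Finally, the exponent \(\vartheta\) is small and \(1/\log2\) is close to \(\frac32\), so the asymptotes in Corollary~\ref{cor:standard} should not be read as accurate approximations at \(m=256\).

\end{document}
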